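# Bucket Elimination on Chessboards with Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study BDD-based bucket elimination on the direct CNF encoding of domino tiling, whose best known instance is the mutilated chessboard. On a connected board with $N$ squares and $k$ holes, we show that it runs in time $N^{O(k+1)}$ with one efficiently computable order, used both for the elimination and for the BDDs. Our main result is that the dependence on the holes cannot be removed. For some $\varepsilon>0$ and all large $n$, there is a board inside the $n\times n$ square on which bucket elimination builds a BDD with at least $2^{n^\varepsilon}$ nodes, whichever two orders are chosen. This board has one more white square than black ones. So the ability of bucket elimination to count already fails on planar graphs of maximum degree three.

## 1 Introduction

Bucket elimination with binary decision diagrams (BDDs) [3] is a satisfiability algorithm due to Pan and Vardi [11]. It starts with one BDD per clause and goes through the variables in an *elimination order*. For each variable $x$, it replaces the BDDs that depend on $x$ by the result of conjoining them and quantifying $x$ existentially. It stops as soon as the constant $0$ appears. All BDDs share a *BDD order*, and in the *single-order* variant this is also the elimination order.

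Mengel [10] proved that two different orders let the algorithm refute the pigeonhole principle in polynomial time, and Bryant [4] confirmed this experimentally. Mengel also showed that neither of these orders suffices alone, and that the pair fails on a subgraph of the complete bipartite graph. He asked whether orders adapted to the graph always help, and named variants of the mutilated chessboard as cases to consider. We answer this question for chessboards in their usual encoding, which says that every square is covered by exactly one domino.

We first show that many boards are easy. The mutilated chessboard is exponentially hard for resolution [1, 6]. Bryant and Heule [5] observed polynomial scaling for it with BDDs, using a hand-made schedule called column scanning in place of bucket elimination. We prove that even single-order bucket elimination is polynomial on all boards with a bounded number of holes (Theorem 3). Our order builds on column scanning. The analysis uses the height functions of Thurston [16], see also [7].

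We then construct boards that are exponentially hard for every pair of orders, even if the common BDD order may change between steps (Theorem 6). The construction is probabilistic, and we have not optimized the very small exponent $\varepsilon$.

By the upper bound, large treewidth does not make a board hard, and planarity rules out expanders. Our boards instead come from circles that cross every part of a sphere in many directions. If the BDDs are small, then in each direction a few lines separate the variables read early from those read late. Comparing many directions turns these lines into a small separator, which we show cannot exist.

Exponential lower bounds for BDD-based methods are known for other formulas. Segerlind [13] proved one for tree-like OBDD refutations with weakening. Itsykson and Ovcharov [9] proved one for $\mathrm{OBDD}(\land,\exists,\text{reordering})$ algorithms on the binary pigeonhole principle. Arguments that tolerate weakening cannot apply to our boards, since counting the two colors gives short OBDD refutations with weakening [2]. We know of no earlier lower bound for bucket elimination on planar matching formulas that holds for all orders.

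## 2 Preliminaries

A *board* is a finite set of squares of the infinite black and white chessboard. We identify it with the induced subgraph $G=(V,E)$ of the grid, and assume that it is connected and has at least two squares. A *block* is a face formed by $2\times2$ squares, and a *hole* is any other bounded face.

The formula $\mathrm{Dom}(G)$ has a variable $x_e$ for every edge $e$. For every vertex $v$, it has the clause $\bigvee_{e\ni v}x_e$ and the clauses $\bar x_e\lor\bar x_{e'}$ for distinct edges $e,e'$ at $v$.

Let $R\subseteq V$. A *terminal* of $R$ is an edge with exactly one end in $R$. A *fractional $R$-state* gives nonnegative values to the edges incident with $R$, with sum $1$ at each vertex of $R$. An *$R$-state* is an integral one, and its edges of value $1$ are *chosen*. As $G$ is bipartite, total unimodularity shows that the fractional $R$-states form an integral polytope.

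Conjunction and quantification of one variable take polynomial time on BDDs [3]. If assigning any prefix of the order leaves at most $s$ subfunctions, then the minimal BDD has at most $s$ nodes per variable. For lower bounds we use fooling sets, see [17].

**Lemma 1.** *Let $(a_1,b_1),\dots,(a_s,b_s)$ be models of $F$, where the $a_i$ assign a fixed prefix of the BDD order and the $b_i$ assign the rest. If for all $i\ne j$ at most one of $(a_i,b_j)$ and $(a_j,b_i)$ is a model, then every BDD for $F$ in this order has at least $s$ nodes.*

At any moment of a run on $\mathrm{Dom}(G)$, each edge is either *eliminated* or *live*. A *cluster* is a connected component of the graph on $V$ formed by the eliminated edges. For a cluster $C$, we define a function $F_C$ of the live edges incident with $C$. It is true if the vertices of $C$ not covered by chosen live edges have a perfect matching of eliminated edges. Note that $F_C$ allows live edges to cover a vertex twice.

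**Lemma 2.** *Suppose that whenever an eliminated edge has joined two different clusters so far, both of their functions depended on it. Then the current BDDs, ignoring the constant $1$, compute exactly the functions $F_C$ and the clauses $\bar x_e\lor\bar x_{e'}$ of $\mathrm{Dom}(G)$ with $e,e'$ live.*

*Proof.* Initially the $F_C$ are the positive clauses. Let the next edge $e$ have its ends in $C$ and $C'$, and let $H$ be the conjunction of the remaining negative clauses containing $x_e$. The function of the new cluster is $\exists x_e\,(F_C\land F_{C'}\land H)$. The algorithm computes exactly this, unless $C=C'$ and $F_C$ is independent of $x_e$. In that case the new function equals $F_C$, which is kept, and the algorithm computes $\exists x_e\,H=1$. ∎

## 3 A Polynomial Upper Bound for Boards with Few Holes

**Theorem 3.** *For every board $G$ with $N$ squares and $k$ holes, one can compute in polynomial time an order with which single-order bucket elimination decides $\mathrm{Dom}(G)$ in time $N^{O(k+1)}$.*

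*Proof.* A *bar* is a maximal vertical run of squares. The edges between two adjacent bars lie in consecutive rows and form a *door*. A door with $m$ edges bounds $m-1$ blocks. So by Euler's formula, the graph of bars and doors has cycle rank $k$.

Repeatedly delete a bar of degree at most one from this graph. The deleted bars are *pendant*, and the others form the *core*. List the pendant bars in the order of deletion. Then list the core bars by columns from left to right, and from top to bottom within a column. List the squares of each bar from top to bottom. Finally, sort the edges by their later end $v$, keeping together those that lead to the same component of the graph induced by the squares before $v$.

When an edge joins two clusters, both are induced subgraphs. For such a cluster, a nonzero $F_C$ depends on every terminal $e$. Indeed, it has a model in which no other live edge covers the inner end of $e$, and flipping $x_e$ then changes the parity of the number of uncovered vertices. So Lemma 2 applies.

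Each square causes $O(1)$ BDD operations. It therefore suffices to bound the BDD of $F_K$, where $K$ is the component of a square $v$ in the graph induced by the squares up to $v$. Let $v$ lie in column $i$ and row $j$, with rows numbered upwards. If its bar is pendant, we assume by symmetry that its only later neighbor, if any, is on the right. Then the terminals of $K$ are of four kinds:

- edges from column $i$ to column $i+1$, in rows at least $j$;
- edges from column $i-1$ to column $i$, in rows below $j$;
- edges from column $i+1$ to column $i$, in rows below $j$;
- the vertical edge below $v$.

The BDD reads those with outer end below row $j$ from top to bottom, and then the others from top to bottom. Fix a prefix of *read* terminals, and let $j^*$ be the row of the outer end of the last one.

**Claim 4.** *The terminals meet $O(k+1)$ doors and lie in the outer face of $K$. In their cyclic order around this face, the read terminals form $O(1)$ intervals.*

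*Proof.* If the core is nonempty, it has minimum degree at least two and $\sum(\deg-2)=2k-2$. So apart from a spanning tree of the core bars of $K$, at most $2k$ core doors are incident with these bars. The only other doors with terminals are at most two partly eliminated doors at $v$ and, if the bar of $v$ is pendant, the door to its later neighbor.

Let $K_0$ consist of the squares of $K$ in the core or in the bar of $v$. It is connected, and has no square right of column $i$ or below $v$ in column $i$. So the terminals that start in $K_0$ extend to disjoint rays to the right, and they occur around its outer face in the order of their rows.

Attaching the pendant bars one by one only cuts off blocks, so it preserves this. The remaining terminals belong to the two partly eliminated doors. They form two runs, sorted by row, next to the vertical terminal. Hence the cyclic order consists of $O(1)$ runs, each of which is read monotonically. ◁

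Only $v$ can have two terminals, and $F_K$ depends only on their disjunction. So, losing a factor of two, we may instead count the subfunctions of the function that says that the terminal values extend to a $K$-state. We may assume that some $K$-state $x^0$ exists.

Join the outer ends of all terminals in a new vertex. This splits the outer face into *sectors*. Direct each dual edge so that the black end of its primal edge is on its left. By planar duality, the integer vectors with sum $1$ at every vertex of $K$ are those of the form
$$x_e=x^0_e+h(\text{tail of }e^*)-h(\text{head of }e^*),$$
where $e^*$ is the dual of $e$ and $h$ is an integer function on the faces.

Let $d$ be the directed distance in the dual, using only the duals of edges of $K$, with lengths $x^0_e$. The terminal values prescribe the differences of $h$ between consecutive sectors. By the usual criterion for difference constraints, they extend to a $K$-state if and only if these differences sum to zero and
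$$h(s')\le h(s)+d(s,s')\quad\text{for all sectors }s,s'.\tag{1}$$

Call a face *ordinary* if it is a block of $K$ or a sector between two neighboring terminals of a door. We identify it with the point where the four squares around it meet. A face is *special* if it is not ordinary, or if it lies within distance $3$ of the center line of column $i$ and within distance $2$ of that of row $j$ or $j^*$. Since $K$ has at most $k$ holes, Claim 4 shows that there are $O(k+1)$ special faces.

**Claim 5.** *If exactly one of two sectors $s,s'$ touches a read terminal and $d(s,s')<\infty$, then some shortest walk from $s$ to $s'$ visits a special face.*

*Proof.* Suppose not. Take a shortest walk that minimizes the total distance of its nodes from column $i$. It consists of unit steps, and it turns at every node because black stays on its left.

Suppose its farthest node has distance more than $3$. There the walk runs around three sides of a square $q$. Let $q'$ be the neighbor of $q$ towards column $i$. Both squares lie in $K$ and have no terminals. The three steps have total length $1-x^0_{qq'}$, and so does the walk across the edges at $q'$ other than $qq'$. Replacing the former by the latter either visits a special face or decreases the total distance, a contradiction.

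So the walk stays within distance $3$ of column $i$. It runs between the row of a read terminal and that of an unread one. Hence it passes row $j$ or $j^*$ and visits a special face after all. ◁

For each maximal interval $I$ of read terminals, let $h_I$ be the values of $h$ on the sectors touching $I$, relative to the first of them. Record the total change of $h$ along $I$, and the numbers
$$\min_s\big(h_I(s)+d(s,o)\big),\qquad \max_s\big(h_I(s)-d(o,s)\big),\qquad \min_{s,s'}\big(h_I(s)+d(s,s')-h_{I'}(s')\big)$$
for all special faces $o$ and all such intervals $I'$. By Claim 5, these data and the unread terminals decide whether the differences sum to zero and (1) holds. There are $O(k+1)$ numbers with $O(N)$ possible values each. So there are $N^{O(k+1)}$ subfunctions. ∎

## 4 Boards from Circles on a Sphere

This section and the next prove our main result.

**Theorem 6.** *There is an $\varepsilon>0$ such that for all large $n$ there is a board $G$ inside the $n\times n$ square with the following properties. It has maximum degree three, at most $n$ holes, and one more white square than black ones. For every elimination order and every BDD order, bucket elimination on $\mathrm{Dom}(G)$ constructs a BDD with at least $2^{n^\varepsilon}$ nodes. This remains true if the common BDD order may change between steps.*

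Let $t$ be a sufficiently large integer and put
$$D=t^5,\qquad w=t^{18},\qquad W=t^{51},\qquad \rho=W^3,\qquad \gamma=100W/\rho .$$
We work on the sphere of radius $\rho$. A unit vector $u$ defines the *height* $\langle u,p\rangle$ of a point $p$. The *ribbon* of $u$ is the zone with heights in $[-W,W]$, and its *circles* are the level sets at integer heights.

**Lemma 7.** *There is a set $U$ of unit vectors whose lines make pairwise angles greater than $\gamma$, with the following property. For every point $p$ and tangent direction at $p$, some $u\in U$ has $|\langle u,p\rangle|<W/2$, and its level curve at $p$ makes an angle less than $1/(10D)$ with this direction.*

*Proof.* Take a Poisson process of intensity $\gamma^{-2}$ on the unit sphere. Delete every point within angle $\gamma$ of another point or of its antipode.

Each requirement asks for a surviving point in a spherical rectangle of width about $\gamma/100$ and length about $1/(5D)$. It suffices to hit polynomially many rectangles of half these dimensions. Each of them contains $\Omega(1/(D\gamma))$ discs of radius $\gamma/1000$ at mutual distance at least $3\gamma$. These discs contain survivors independently, each with probability $\Omega(1)$. A union bound completes the proof. ∎

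Perturb $U$ so that no point has an integer or half-integer height in three ribbons. A *window* is a disc of radius $W/4$. In a window, the ribbons that Lemma 7 provides at its center look like families of parallel lines with unit spacing, up to an additive error $o(1)$. We treat windows as flat, since all our estimates leave room for this error.

Fix a ribbon. Along a circle of another ribbon, the height is a sinusoid with mean in $[-W,W]$ and amplitude at least $90W$. So this circle traverses the fixed ribbon in two monotone arcs. We call the two remaining arcs its upper and lower *caps*. Each cap has a subarc of length $\rho$ on which the absolute height exceeds $20W$.

The $O(W^5)$ circles form a 4-regular plane graph $A$ with $O(W^{10})$ vertices, which we call *crossings*. Its faces have diameter less than $2$. It is 4-edge-connected: a cut with at most three edges meets only one circle, and the other circles form a connected graph containing all crossings.

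**The board.** A plane graph with $m$ vertices and maximum degree four has an orthogonal drawing with the same embedding in an $O(m)\times O(m)$ grid [15]. Scale such a drawing of $A$ by $20$ and take the squares along it. At each crossing, in local coordinates, remove $(2,0)$ and $(0,-1)$ and add
$$(1,1),\ (2,1),\ (3,1),\ (1,-1),\ (1,-2).$$
Each crossing has now become a 4-cycle, its *gadget*, and each edge of $A$ has become a path, its *wire*. One wire leaves each *corner* of a gadget. This is the familiar correspondence between dominoes and square ice [8].

Both colors have equally many vertices of degree three, and all other vertices have degree two. So there are as many black squares as white ones. After reflecting one local modification in the diagonal if necessary, some wire joins two corners of the same color, say white. Deleting the inner squares of this wire gives the board $G$. It is connected and has one more white square than black ones. Its side length and its number of holes are $O(t^{510})$.

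Let $\Gamma$ be $G$ with one black vertex $z$ in place of the deleted squares. Draw $\Gamma$ on the sphere, with the wires along $A$ and tiny gadgets around the crossings. We keep all vertices and gadgets off the half-integer heights of all ribbons. Let $\hat A$ be $A$ subdivided by the vertices of $\Gamma$.

**Thin and fat sets.** Let $R\subseteq V(G)$. A *gap* is a vertex of $\Gamma$ outside $R$, or a crossing with two opposite corners outside $R$. A subset of the sphere is *solid* if it contains no gap.

A *mesh of order $m$* consists of $m$ solid arcs on distinct circles of one ribbon and $m$ solid arcs on distinct circles of another. The arcs end in vertices of $\Gamma$, and each arc of the first family crosses each arc of the second. The vertices on a solid arc are connected in $G[R]$ through the gadgets along it, and so are those on two solid arcs that cross.

We call $R$ *fat* if it has a mesh of order $w$ inside a disc of radius $t^{47}$, and *thin* otherwise. A solid disc of radius $2m$ in a window contains a mesh of order $m$. So for thin $R$, every disc of radius $2w$ contains a gap.

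An *$R$-flow* is a flow on $\hat A$ of absolute value at most $1$ on each edge, which is conserved at all nodes other than gaps and sends one unit into $z$ along both edges.

**Lemma 8.** *Every $R$-flow yields a fractional $R$-state. A wire edge with flow $\varphi$ from its black to its white end gets the value $(1+\varphi)/2$. A gadget edge gets a positive value unless one unit flows from its white end to the crossing, or from the crossing to its black end.*

*Proof.* The sums at the inner vertices of wires are correct by conservation. Number the corners of a gadget cyclically, and let $\varphi_i$ be the flow from corner $i$ to the crossing. Put $y_i=(1-\varphi_i)/2$ for white corners and $y_i=(1+\varphi_i)/2$ for black ones. At a corner $i$ in $R$, the two gadget edges must sum to $y_i$.

If the crossing is not a gap, then $y_1+y_3=y_2+y_4$. We give the edge between corners $i$ and $j$ the value $y_iy_j/(y_1+y_3)$, with $0/0=0$. If the crossing is a gap, then the corners in $R$ are not adjacent, and we give both edges at such a corner $i$ the value $y_i/2$. ∎

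**Lemma 9.** *In every run on $\mathrm{Dom}(G)$, there is a moment at which the algorithm holds BDDs for the functions of two clusters whose vertex sets are thin and have a fat union.*

*Proof.* Let $R$ be the vertex set of a thin cluster $C$. Send one unit to $z$ from both ends of the edge of $A$ containing it. Supply these two units from two vertices outside $R$ on two other edges of $A$, with capacity $3/4$ on all remaining edges. This is possible by the max-flow min-cut theorem, as every relevant cut has at least three edges.

Lemma 8 now gives a fractional $R$-state that is positive everywhere. So every terminal $e$ is chosen in some $R$-state. This state gives a model of $F_C$, and flipping $x_e$ destroys it by parity.

Hence, while all clusters are thin, Lemma 2 applies and the algorithm does not stop. Single vertices are thin and $V(G)$ is fat. Take the moment before the first step that merges two clusters into a fat one. ∎

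## 5 A Lower Bound for All Orders

Fix the BDD order at the moment given by Lemma 9. Given a prefix of this order, call the edges in it *early* and the others *late*. A *link* of $R$ is a path in $G$ with inner vertices in $R$ whose end edges are an early and a late terminal. Its two end vertices may coincide. We first show that a small BDD allows only few parallel links.

**Lemma 10.** *Let $C$ be a cluster with a thin vertex set $R$, and let $F_C$ have a BDD with fewer than $2^{t/20}$ nodes. Then for every prefix and every ribbon there are at most $t$ exceptional heights, including that of $z$, with the following property. Every link whose heights lie in $[-W+5,W-5]$ comes within $3$ of an exceptional height.*

*Proof.* Enlarge the height range of every such link by $3$ on both sides. If no $t$ of these intervals are pairwise disjoint, then $t-1$ points meet all of them and we are done.

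So suppose $t$ of them are disjoint. After reversing the heights if necessary, at least $(t-1)/2$ lie below $z$. Group these into $m=\lfloor (t-1)/6\rfloor$ consecutive triples. Choose $m+1$ half-integer heights in the ribbon and below $z$, called *cuts*, such that each of the $m$ *slabs* between them contains one triple.

**Claim 11.** *There is an $R$-flow with one unit on every edge such that, from the lowest to the highest cut, the circles of the ribbon are directed cycles and all other edges point upwards.*

*Proof.* Call a cap *unbroken* if it has no gap other than $z$. A *short piece* is an arc of length at most $400w$ between consecutive gaps of a circle that avoids $z$. We only use short pieces at absolute height above $19W$.

Consider a stretch of length $1000w$ of an unbroken cap, at absolute height above $20W$. We show that a short piece crosses it. Take three ribbons at angles of about $45^\circ$, $90^\circ$ and $135^\circ$ to the stretch, and nine points in its middle at spacing $10w$. For each point and ribbon, take $2w$ circles that avoid $z$ and cross the stretch within $2w$ of the point.

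If none of these circles gives a short piece, then each is solid for length $200w$ on one side of the stretch. For each point and ribbon, record a side shared by $w$ of the circles. Two of the nine points have the same three records, and two of these records name the same side. Assign the two corresponding ribbons to the two points so that their arcs converge. They cross within distance $84w/\sin44^\circ<125w$. This is a mesh of order $w$, although $R$ is thin.

So every unbroken cap is crossed by $\Omega(\rho/w)$ short pieces. By the separation of $U$, only $O(1/\gamma)$ ribbons meet a window, so a short piece contains $O(w\rho/W)$ crossings. As $w^2=o(W)$, Hall's theorem assigns to every unbroken cap its own short piece crossing it.

Choose a turning point in every cap. If the cap is unbroken, take the crossing with its piece. Otherwise take a gap other than $z$. Direct both halves of each circle from the lower to the upper turning point, and direct the circles of the ribbon cyclically. Then redirect every assigned piece away from the turning point on it for an upper cap, and towards it for a lower cap. The pieces are edge-disjoint and do not lie on unbroken caps. So the flow is now conserved at $z$ and at all nodes other than gaps.

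The nodes reachable from $z$ lie above the highest cut. They include a gap other than $z$, since otherwise conservation would imply that no edge enters or leaves this set. Reversing a directed path from $z$ to that gap gives the claim. ◁

By Lemma 8, there is a fractional $R$-state in which every edge crossing a cut has value $1$ if its upper end is white, and value $0$ otherwise. These conditions define a face $\Phi$ of the polytope of fractional $R$-states. Call the $R$-states in $\Phi$ *good*. The parts of good states in different slabs can be combined freely.

**Claim 12.** *Every slab contains a link that is alternating for some good state.*

*Proof.* Let $g^-$ and $g^+$ be end vertices of the lowest and highest link of the triple. Both are gaps. In the flow of Claim 11, every edge of $\hat A$ near the middle link lies on a directed walk from $g^-$ to $g^+$ inside the slab. Such a walk goes up along transversal circles and changes between them along circles of the ribbon. Subtract a small amount of flow along each of these walks. Lemma 8 then gives a point of $\Phi$ that is positive on the middle link.

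Add and subtract a small amount alternately along this link. This changes the sum of $\pm x_e$ over the early terminals in the slab, where the sign is given by the color of the end in $R$. So this sum differs on two good states. Their symmetric difference in the slab consists of alternating cycles and alternating paths between terminals. Among these, only links change the sum. ◁

An assignment to the live edges inside a slab leaves some vertices of $R$ in the slab covered neither by these edges nor by chosen edges crossing a cut. Call the assignment *feasible* if these vertices have a perfect matching of eliminated edges. Two good states give two *mixed* assignments, which take the early edges from one state and the late edges from the other.

**Claim 13.** *For every slab there are two good states whose mixed assignments are not both feasible in this slab.*

*Proof.* Among the links in the slab that are alternating for some good state, choose one, $P$, with the fewest live edges. Let $s,s'$ be good states that differ exactly on $P$.

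Take consecutive live edges $e,e'$ of $P$, one early and one late. Let $P_0$ be the subpath between them, possibly a single vertex, and let $v$ be its end at $e$. We may assume that $s$ chooses $e$. Consider the mixed assignment that agrees with $s'$ on $e$ and with $s$ on $e'$. It leaves $v$ uncovered.

Suppose it is feasible. The symmetric difference of its matching and the eliminated edges of $s$ in the slab contains an $s$-alternating path starting in $v$. This path ends in another vertex that is covered by live edges in exactly one of the two assignments. Such a vertex lies on $P$ outside $P_0$. So some subpath $P'$ leads from $P_0$ to the rest of $P$ and otherwise avoids $P$.

The ends of $P'$ are matched along $P$. Hence $P'$ begins and ends with unchosen edges and has odd length. Since $G$ is bipartite, the segment of $P$ between the same ends also has odd length. In one of $s,s'$, it begins and ends with unchosen edges. Replacing it by $P'$ gives an alternating link for that state with fewer live edges, a contradiction. ◁

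Let the *imbalance* of an assignment in a slab be the number of white vertices it leaves uncovered minus the number of black ones. It is zero for good states. For each slab, fix two states as in Claim 13, and let $\tau$ be the sum of the imbalances of their two mixed assignments. Keep at least $m/3\ge t/20$ slabs on which $\tau$ is always positive, always negative or always zero. Choose one of the two states in each kept slab and a fixed good state elsewhere. We show that the resulting models of $F_C$ form a fooling set.

Take two different choices, and suppose both of their mixed assignments satisfy $F_C$. For each of them, counting colors gives two facts.

1. The imbalances of all slabs sum to zero.
2. The imbalances above any cut sum to at most zero. Equality forces the witnessing matching to agree with $\Phi$ on the eliminated edges crossing that cut.

The second fact holds because $\Phi$ chooses exactly the edges with a white upper end.

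If $\tau\neq0$ on the kept slabs, then the first fact cannot hold for both assignments. If $\tau=0$, then they have opposite imbalances in every slab, so equality holds at every cut. Both are then feasible in every slab, contrary to Claim 13. So Lemma 1 gives at least $2^{t/20}$ nodes, a contradiction. ∎

Call a thin set *tame* if it satisfies the conclusion of Lemma 10. It remains to show that the union of two disjoint tame sets is thin. The underlying idea, that a few points are separated by a generic projection, is classical in discrete tomography [12].

Fix a window, and fix $D$ ribbons from Lemma 7 at its center whose directions are within $1/(10D)$ of the multiples of $\pi/D$. We refer to these ribbons as *directions*. Let $\alpha,\beta$ be two nearly orthogonal ones. In the window, the exceptional heights of a direction appear as *exceptional lines*.

Fix a tame set $R$ and a prefix. For a set $S$ of points, let $\Gamma[S]$ be the union of the boundaries of the closed faces of $\Gamma$ that meet $S$. It lies within distance $2$ of $S$, and it is connected if $S$ is. A *solution on $S$* is a function $f$ from the vertices of $\Gamma[S]$ to $\mathbb F_2$ such that, for every edge $vv'$ of $\Gamma[S]$,
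$$f(v)\ne f(v')\iff vv'\text{ is a late terminal of }R .$$
It is *proper* if it vanishes outside $R$. We use three simple facts.

* **(S1)** Two solutions on a connected set differ by a constant. If both are proper and the set contains a gap, they are equal.
* **(S2)** Let $S\cap S'$ be connected, and let $S\setminus S'$ and $S'\setminus S$ be more than $4$ apart. If $S$ and $S'$ have solutions, then so does $S\cup S'$. Indeed, the common vertices of $\Gamma[S]$ and $\Gamma[S']$ lie in $\Gamma[S\cap S']$, so (S1) lets us glue.
* **(S3)** For each direction $\theta$, there is a proper solution $f_\theta$ on the part of the window at distance at least $10$ from the exceptional lines of $\theta$. Indeed, the corresponding graph contains no link. Give the value $1$ to those components of its restriction to $R$ that have a late terminal in it.

Let $10\le\Delta\le t^9$ and $t^{21}\le r\le L\le t^{49}$. Let $Q$ be a disc of radius $r$ within distance $W/10$ of the center of the window. The *track* of a direction $\theta$ is the rectangle concentric with $Q$ that has length $10tL$ in direction $\theta$ and width $4r$. We call $\theta$ *blocked* if its track contains no solid rectangle of length $L$ in direction $\theta$ and width $\Delta$.

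A set $X$ is *small* if it is a union of $O(t^2)$ discs of total radius $O(t^8\Delta)$. By repeatedly replacing two intersecting discs by one, we may enlarge a small set so that its discs are disjoint. Then $Q\setminus X$ is connected. It also contains a gap, since the $2w$-neighborhood of $X$ has area $O(t^2w^2)=o(r^2)$.

**Lemma 14.** *If at least $t^4+2$ directions are blocked, then there is a proper solution on $Q\setminus X$ for some small $X$.*

*Proof.* Put $b=7t\Delta$. Let $Y$ be the set of the at most $t^2$ points where exceptional lines of $\alpha$ and $\beta$ meet. Call a direction *generic* if any two points of $Y$ whose heights in it differ by at most $6b$ are within distance $20bD$. A pair of points rules out at most one direction. So there are two directions $\theta,\theta'$ that are generic and blocked.

Take the $10$-neighborhoods of the exceptional lines of $\theta$, and fill all spaces narrower than $3\Delta$ between them. This gives at most $t$ *bands*. The two strips of width $\Delta$ beside a band are its *margins*. A band with its margins has width at most $b$, and $f_\theta$ is a proper solution outside the bands.

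Consider a band that comes within distance $2$ of $Q$, together with its margins, along the whole track. Cover it by rectangles of full width and length $2b$, each shifted by $b$ from the previous one. One of $f_\alpha,f_\beta$ is a solution on such a rectangle, unless its center is within $3b$ of $Y$. As $\theta$ is generic, all failing rectangles lie in one stretch of length $O(bD)$. Remove this stretch. By (S2), each of the at most two remaining parts has a solution $f$.

A part that comes within distance $2$ of $Q$ has length at least $4tL$. One of $\alpha,\beta$, say $\alpha$, makes an angle of at least $44^\circ$ with $\theta$. The $10$-neighborhood of an exceptional line of $\alpha$ meets the part in a stretch of length at most $2b$. So there is a stretch of length $L$ on which $f_\alpha$ is a proper solution.

Since $\theta$ is blocked, both margins contain a gap in this stretch. By (S1), $f_\alpha=f_\theta$ on both margins there. Add a constant to $f$ so that it agrees with $f_\alpha$ on the stretch. By (S1) again, $f=f_\theta$ on both margins along the entire part.

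Use these functions $f$ on the vertices in the bands, and $f_\theta$ on all other vertices. This gives a solution $g_\theta$ on $Q\setminus X$, provided $X$ contains the $5$-neighborhoods of the removed stretches. It vanishes on all vertices that are outside $R$ and outside the bands. Define $g_{\theta'}$ in the same way.

Let $X$ also contain the $5$-neighborhoods of the intersections of the bands of $\theta$ with those of $\theta'$. In total we need $O(t^2)$ discs of radius $O(bD)=O(t^6\Delta)$, so $X$ is small.

The $2w$-neighborhoods of $X$ and of all bands cover area $O(t^2w^2+twr)=o(r^2)$ of $Q$. So some vertex outside $R$ lies in $Q\setminus X$ and in no band. Both solutions vanish there, and hence they are equal by (S1). Every vertex of $\Gamma[Q\setminus X]$ avoids the bands of $\theta$ or those of $\theta'$. So this common solution is proper. ∎

The next step follows the usual argument that a bramble forces large width [14].

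**Lemma 15.** *Let $R_1,R_2$ be disjoint tame sets, each with at least $t^4+2$ blocked directions at $Q$. Then every mesh of $R_1\cup R_2$ inside $Q$ has order $O(t^8\Delta)$.*

*Proof.* For every prefix, Lemma 14 gives proper solutions $g_1,g_2$ for $R_1,R_2$ on $Q$ minus a small set. For the empty prefix we take the indicator functions of $R_1$ and $R_2$, excluding a disc around $z$. For the full prefix we take $g_1=g_2=0$.

An edge with both ends in $R_1\cup R_2$ is a terminal of both sets or of neither. So $g_1+g_2$ has the same value at its two ends.

A small set meets $O(t^8\Delta)$ circles of each ribbon. Suppose a mesh has order larger than a sufficiently large multiple of this. Then arcs of both families avoid the small set, and $g_1+g_2$ has a common value on all such arcs. This value is $1$ for the empty prefix and $0$ for the full one.

For two consecutive prefixes, the conditions on solutions differ on at most one edge. Remove both small sets and a disc around this edge, and make the discs disjoint. By (S1), the two functions $g_1$ agree on the rest of $Q$, and so do the two functions $g_2$. Some arc of the mesh lies in this rest. So the common value never changes, a contradiction. ∎

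*Proof of Theorem 6.* Let $R_1,R_2$ be the thin sets of Lemma 9, and suppose both BDDs have fewer than $2^{t/20}$ nodes. Then both sets are tame. Center the window at a disc $Q_0$ of radius $t^{47}$ that contains a mesh of order $w$ of $R_1\cup R_2$.

Apply Lemma 15 to $Q_0$ with $\Delta=t^9$ and $L=t^{49}$. Its conclusion fails, because $w=t^{18}$. So some direction is not blocked for one of the sets, say $R_1$. Thus $R_1$ has a solid $t^{49}\times t^9$ rectangle within distance $10t^{50}$ of the center. We show that this makes $R_1$ fat.

Now put $\Delta=10$, $r=t^{21}$ and $L=t^{47}$. On the long midline of the rectangle, choose points at spacing $10r$ along a central segment of length $tL$. The disc of radius $r$ around each point contains a mesh of $R_1$ of order $\Omega(t^9)$. By Lemma 15 for $R_1$ and the empty set, at most $t^4+1$ directions are blocked there.

So for each point, at least $D/3$ directions are unblocked and make an angle of at least $45^\circ$ with the midline. For each of them, take a solid arc of length at least $L-4$ on one of its circles in its track. This gives $\Omega(DtL/r)$ arcs inside a square of side $O(tL)$. Arcs of the same direction lie on circles at least $3r$ apart.

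Divide the square into cells of side $\eta=t^{41}$. The middle third of each arc meets $\Omega(L/\eta)$ cells. So some cell meets the middle thirds of
$$\Omega\!\left(\frac{DtL}{r}\cdot\frac{L}{\eta}\cdot\frac{\eta^2}{t^2L^2}\right)=\Omega(t^{24})$$
arcs. A single direction contributes $O(\eta/r)=O(t^{20})$ of them. The directions that contribute fewer than $w$ arcs account for at most $Dw=t^{23}$ together. Hence two directions contribute at least $w$ arcs each.

These arcs all cross within distance $O(D\eta)=O(t^{46})=o(L)$ of the cell. They form a mesh of order $w$ inside a disc of radius $t^{47}$, although $R_1$ is thin.

So one of the two BDDs has at least $2^{t/20}$ nodes. We have only used the BDD order at a single moment, so it may change during the run. Choosing $t=\Theta(n^{1/510})$ proves the theorem for every $\varepsilon<1/510$. ∎

## 6 Conclusion

With a suitable single order, bucket elimination handles the mutilated chessboard, and all boards with boundedly many holes, in polynomial time. On boards with many holes it can need exponential time for every pair of orders, although the same count of black and white squares refutes them. Better heuristics for choosing the orders therefore cannot make the algorithm efficient on all such counting problems, even planar ones.

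Several questions remain. Eliminating column by column takes time $2^{O(n)}$ on every board inside the $n\times n$ square, and we do not know whether this is optimal. It is also open whether every unbounded number of holes rules out polynomial time, for instance through a lower bound $N^{\Omega(k^\varepsilon)}$ for fixed $k$. Finally, our lower bound uses exactly-one constraints for both colors. It would be interesting to obtain it for the graph pigeonhole formulas of [10] on planar graphs, where one color has only at-least-one constraints and the other only at-most-one constraints.
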